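# Scheduling unrelated parallel machines: a sparsification theorem, and subexponential approximation if ETH fails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study makespan minimization for $n$ jobs on $m$ unrelated machines when the accuracy $\epsilon$ is fixed and $m$ grows. The known approximation schemes need time exponential in $m$. We give a randomized polynomial-time algorithm that replaces any instance by one with only $m\cdot poly(1/\epsilon,1/\eta)$ finite processing times. With probability at least $2^{-\eta m}$, every near-optimal schedule of the sparse instance yields a $(1+O(\epsilon))$-approximate schedule of the original one.

It follows that randomized $(1+\epsilon)$-approximation in time $2^{\alpha m}poly(|I|)$ is possible for all $\epsilon,\alpha>0$ if and only if the randomized Exponential Time Hypothesis (ETH) is false. The reduction and the equivalence are unconditional. If the recently announced refutations of ETH are correct, we obtain an approximation scheme that is subexponential in the number of machines.

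## 1 Introduction

An instance $I$ consists of $n$ jobs, $m$ machines and processing times $p_{ij}\in\mathbb N\cup\{\infty\}$. A schedule assigns every job $j$ to one machine $i$, and we want to minimize the makespan, which is the largest machine load. Lenstra, Shmoys and Tardos [17] found a polynomial-time 2-approximation and showed that ratios below $3/2$ are NP-hard. A recent preprint [2] excludes every constant ratio below 2 in polynomial time, unless 3-SAT on $\nu$ variables can be solved in time $2^{O(\nu^{1-\delta})}$ for some $\delta>0$. The question for approximation schemes is therefore how fast their running time must grow with $m$.

The scheme of Horowitz and Sahni [12] takes time $O(nm(nm/\epsilon)^{m-1})$. Jansen and Porkolab [15] obtained $n(m/\epsilon)^{O(m)}$. Fishkin, Jansen and Mastrolilli [10] reduced the input to a number of jobs that is independent of $n$, though exponential in $m$. Jansen and Mastrolilli [14] combined the last two approaches to get $O(n)+(m/\epsilon)^{O(m)}$, and named the accuracies $\epsilon\in[1/m,1]$ as a direction for further work. For fixed $\epsilon$, time $2^{O(m)}poly(|I|)$ can be reached by guessing a pattern of big jobs for each machine, as Bonifaci and Wiese [5] do for machine types. Each of these methods enumerates at least one bit per machine, and we know of no scheme with running time $2^{o(m)}poly(|I|)$.

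ETH rules out such a scheme, and it is also the basis of the lower bounds for fixed $m$ in [6, 8]. In 2026, however, preprints by OpenAI and by Claude announced refutations of ETH; see the accounts in [7, 18]. We have not checked these refutations, and none of our proofs uses them.

A subexponential algorithm for 3-SAT does not directly help with scheduling, because it would have to be applied to formulas of size $O(m)$. The number of jobs is not bounded in terms of $m$. Even when $n=O(m)$, an instance can have $\Theta(m^2)$ processing times, and a schedule takes $\Theta(m\log m)$ bits to write down.

We remove this obstacle. Call the number of finite processing times the *size* of an instance. We reduce every instance to size $m\cdot poly(1/\epsilon,1/\eta)$ in randomized polynomial time, with success probability at least $2^{-\eta m}$ (Theorem 2.1). Consequently, any subexponential algorithm for 3-SAT gives a randomized approximation scheme that is subexponential in $m$ (Theorem 2.2). The converse also holds (Theorem 2.3). These results concern constant or slowly decreasing $\epsilon$. They do not improve the known bounds for fixed $m$ and $\epsilon\to0$.

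Our main tool is Lemma 2.2, which concerns bipartite graphs with $O(N)$ vertices. It constructs $2^{\eta N}$ subgraphs with $O_\eta(N)$ edges each, such that every degree vector of an assignment in the graph is realized exactly in one of them. The proof uses optimal dual prices, but never transmits them. A few counts are enough to recover their effect by solving two flow problems.

Several ideas come from earlier work.

- The form of the reduction is modelled on the sparsification lemma of Impagliazzo, Paturi and Zane [13].
- Lemma 2.2 is a container statement in the spirit of Kleitman and Winston [16]. Its sampling step resembles the bunches of Thorup and Zwick [20]. Recovering a generic optimal solution from its degrees is related to Postnikov's work on root polytopes [19]. The matching covers of Goel, Kapralov and Khanna [11] serve a similar purpose with a single subgraph, but they are approximate and can need a superlinear number of edges.
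- Lemma 2.1 is a weighted refinement of the elimination of slow machines in [10, 14].
- The halving by the Local Lemma in Lemma 2.3 follows Bilu and Linial [4] and Bansal, Svensson and Trevisan [3].

## 2 Description of the Algorithm

Fix a target makespan $T>0$ and divide all processing times by $T$. Entries above 1 are set to $\infty$. A job with a zero entry is placed on that machine and removed. Thus $p_{ij}\in(0,1]\cup\{\infty\}$. In Sections 2.1–2.4 we analyze the case $OPT(I)\le1$.

Let $\epsilon,\gamma\le1/2$ be reciprocals of integers, and put
$$K=\frac4{\epsilon\gamma},\qquad \delta=\frac\epsilon K,\qquad N=\frac{4mK}{\epsilon^2},\qquad \theta=\frac{\epsilon^2}{8K^2}.$$

To *guess* a bit string means to choose it uniformly at random. A run is abandoned if a guess cannot be decoded or a stated size bound is violated. We will use the following coding fact.

**(C)** For reals $k>0$ and $z\ge2$, a list of at most $k$ nonnegative integers with sum at most $kz$ can be encoded in $O(k\log z)$ bits.

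If $k<1$, the list is empty and no bits are needed. Otherwise, write each entry $a$ in a self-delimiting code of length $O(1+\log(1+a))$, add an end marker, and use the concavity of the logarithm. A set or multiset of indices is encoded by the gaps in its sorted list.

### 2.1 Weighting the machines

A job may be tiny on one machine and fill another. We first separate large from small jobs in a way that does not depend on the machine. Given integer weights $w_i\ge1$, define
$$d_j=\min_i w_ip_{ij}.$$
Job $j$ is *large* if $d_j>\delta$, and *small* otherwise. Machine $i$ is *fast* for $j$ if $w_ip_{ij}\le Kd_j$. A small job takes time at most $K\delta=\epsilon$ on each of its fast machines.

**Lemma 2.1** *There are integer weights $w_i\ge1$ with $\sum_i(w_i-1)\le\gamma m$ such that at most $2m/\delta$ jobs are large and the following holds. Some fractional schedule $x$ has all loads at most $1+\epsilon$, assigns the large jobs integrally, and assigns the small jobs only to fast machines.*

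**Proof:** Let $\sigma$ be a schedule of makespan at most 1. Put $\tilde p_{ij}=2p_{ij}/K$ if $i=\sigma(j)$, and $\tilde p_{ij}=p_{ij}$ otherwise. Consider the following linear program, with one variable for each finite entry:
$$\begin{array}{lll}\min&\sum_{i,j}\tilde p_{ij}y_{ij}\\ \text{s.t.}&\sum_j\tilde p_{ij}y_{ij}\le\epsilon&\text{for all } i\\ &\sum_iy_{ij}=1&\text{for all } j\\ &y\ge0.\end{array}$$
The schedule $\sigma$ is feasible, since its modified loads are at most $2/K=\epsilon\gamma/2$.

Let $y$ be an optimal solution and let $\lambda_i\ge0$ be optimal multipliers of the machine constraints. Put $\Lambda=\sum_i\lambda_i$ and $\pi_j=\min_i(1+\lambda_i)\tilde p_{ij}$. The optimal value is nonnegative, so duality gives
$$0\le\sum_j\pi_j-\epsilon\Lambda\le\frac{\epsilon\gamma}2(m+\Lambda)-\epsilon\Lambda.$$
Here the second inequality bounds $\pi_j$ by its term for $i=\sigma(j)$. Hence $\Lambda\le\gamma m$.

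Set $w_i=1+\lfloor\lambda_i\rfloor$. Then $\sum_i(w_i-1)\le\gamma m$ and $w_i\le1+\lambda_i<2w_i$. Moreover,
$$\sum_jd_j\le\sum_jw_{\sigma(j)}p_{\sigma(j)j}\le\sum_iw_i\le2m,$$
which bounds the number of large jobs.

For every job we have $\pi_j<2d_j$. Suppose that $j$ is small and $\sigma(j)$ is not fast for $j$. Then $(1+\lambda_{\sigma(j)})\tilde p_{\sigma(j)j}>2d_j$, so complementary slackness gives $y_{\sigma(j)j}=0$. Every $i$ with $y_{ij}>0$ therefore satisfies $\tilde p_{ij}=p_{ij}$ and $w_ip_{ij}\le\pi_j<2d_j$. In particular, it is fast for $j$.

Assign all such jobs according to $y$, and all other jobs according to $\sigma$. By the machine constraints of the linear program, each load grows by at most $\epsilon$. □

The algorithm guesses these weights as a multiset in which machine $i$ occurs $w_i-1$ times. By (C), this takes $O(\gamma m\log(1/\gamma))$ bits.

### 2.2 Reducing the number of edges

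In this subsection and the next, $G$ is a bipartite graph between a set of *items* and a set $V$ of $N$ *slots*. Here $N$ may be any positive integer. An *assignment* selects exactly one edge at every item. Its *profile* records the number of selected edges at each slot.

**Lemma 2.2** *Let $q\ge2$ be an integer, and let $G$ have at most $2qN$ items. A deterministic algorithm, polynomial in $N$ and $q$, maps $G$ and a string of $O((N/q)\log q)$ bits to a subgraph with at most $3q^3N$ edges. For every assignment in $G$, some string yields a subgraph that contains an assignment with the same profile.*

**Proof:** Number the edges and give the $k$-th edge the cost $(N+1)^k$. We write $c_{jv}$ for the cost of edge $(j,v)$. These costs have polynomial length. They are also *generic*: no nontrivial integer combination of them with coefficients in $[-N,N]$ is zero.

*Prices.* Fix a realizable profile and let $\sigma$ be the cheapest assignment with this profile. Every other such assignment costs at least 1 more. Hence $\sigma$ stays optimal if the costs of its own edges are raised slightly. Duality for this perturbed transportation problem gives prices $\beta\in\mathbb R^V$ with
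$$c_{j\sigma(j)}+\beta_{\sigma(j)}<c_{jv}+\beta_v\qquad\text{for every edge }(j,v)\text{ with }v\ne\sigma(j).$$
After a small perturbation of $\beta$, the values $c_{jv}+\beta_v$ at each item $j$ are also distinct. Item $j$ ranks its neighbors by increasing value, so $\sigma(j)$ comes first.

*Landmarks.* For $R\subseteq V$, let $E^*$ be the set of edges $(j,v)$ such that $j$ ranks no slot of $R$ strictly before $v$. This set contains all edges of $\sigma$.

Put each slot into $R$ independently with probability $1/q$. The $k$-th ranked edge of an item lies in $E^*$ with probability $(1-1/q)^{k-1}$. Thus $E^*$ has expected size at most $2q^2N$, and
$$\mathbb E\left[\frac{|E^*|}{2q^2N}+\frac{q|R|}{N}\right]\le2.$$
We can therefore fix a set $R$ of *landmarks* with
$$|R|\le2N/q,\qquad|E^*|\le4q^2N.$$

Let $J_1$ be the set of items with a neighbor in $R$. For $j\in J_1$, let $r(j)$ be the landmark that $j$ ranks first. Let $E'$ be the set of edges between $J_1$ and $V\setminus R$. For $(j,v)\in E'$, define a reduced cost and a score by
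$$c'_{jv}=c_{jv}-c_{jr(j)},\qquad z_{jv}=c'_{jv}-\beta_{r(j)}.$$
Then $E^*$ is the union of three sets:

- $E_0$, all edges at items outside $J_1$;
- $E_1$, the edges $(j,r(j))$ for $j\in J_1$;
- $E_2$, the edges $(j,v)\in E'$ with $z_{jv}<-\beta_v$.

*A superset of $E_2$.* At a slot $v\notin R$, the set $E_2$ consists of the $\ell_v$ edges of $E'$ with the lowest scores, for some $\ell_v\ge0$. Let $X=\{v\notin R:\ell_v>q^3\}$. Then $|X|\le4N/q$. Put
$$t_v=\ell_v\quad(v\in X),\qquad t_v=\min\{q^3,\deg_{E'}(v)\}\quad(v\notin R\cup X).$$
Let $F\subseteq E'$ contain $t_v$ edges of lowest score at each $v\notin R$. Since $t_v\ge\ell_v$, we have $F\supseteq E_2$. The graph $E_0\cup E_1\cup F$ thus contains $\sigma$. It has at most $|E^*|+q^3N\le3q^3N$ edges.

*The string.* For $u\in R$, let $n_u$ be the number of items with $r(j)=u$. Let $f_u$ be the number of edges $(j,v)\in F$ with $r(j)=u$. The string encodes
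$$R,\qquad X,\qquad(\ell_v)_{v\in X},\qquad(n_u)_{u\in R},\qquad(f_u)_{u\in R}.$$
These are five lists, each with at most $4N/q$ entries and with sum at most $3q^3N$. By (C), they take $O((N/q)\log q)$ bits.

*Decoding.* The set $R$ determines $J_1$, $E_0$ and $E'$.

The map $r$ minimizes $\sum_j(c_{jr(j)}+\beta_{r(j)})$ among all assignments of $J_1$ to $R$. On assignments with profile $(n_u)$, the price term is the constant $\sum_un_u\beta_u$. So $r$ is a cheapest assignment with that profile under the costs $c$, and by genericity it is the only one. One minimum-cost flow computation recovers $r$, and with it $E_1$ and $c'$.

The numbers $t_v$ are known from $X$, $(\ell_v)$ and $E'$. The set $F$ minimizes the total score among all subsets of $E'$ with $t_v$ edges at each $v$. Among these subsets, consider those that also have the counts $(f_u)$. On them, the total score and the total reduced cost differ by the constant $\sum_uf_u\beta_u$. Hence $F$ minimizes $c'$ among them.

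This minimizer is unique. For two distinct subsets of $E'$, the difference of their reduced costs is an integer combination of the costs $c$. Some edge of $E'$ has coefficient $\pm1$ in it, and all coefficients lie in $[-N,N]$. The difference is therefore nonzero.

To compute $F$, regard each $(j,v)\in E'$ as an arc from $v$ to $r(j)$ with capacity 1 and cost $c'_{jv}$. Give $v$ the supply $t_v$ and give $u\in R$ the demand $f_u$. A second minimum-cost flow computation recovers $F$. Neither computation uses the prices. □

### 2.3 Reducing the number of items

Items now have positive rational *masses*. For $S\subseteq V$, let $e_G(S)$ be the total mass of the items all of whose neighbors lie in $S$. By the max-flow min-cut theorem, the items fit fractionally into slot capacities $b\ge0$ if and only if
$$e_G(S)\le\sum_{v\in S}b_v\qquad\text{for all }S\subseteq V.\tag{1}$$
Deleting edges cannot decrease $e_G$.

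In the next two lemmas, the vector $b$ is not known to the algorithm. Every output item is a copy of an input item with a subset of its edges.

**Lemma 2.3** *Let $q$ be a power of two above a sufficiently large absolute constant. Suppose that all items of $G$ have mass $1/q$, and that some assignment puts mass $b_v\le2$ into each slot $v$. In randomized time polynomial in $N$ and $q$, we can compute a graph $G'$ with items of mass $2/q$ such that, with probability at least $2^{-O((N/q)\log q)}$,*

*(a) some assignment in $G'$ puts mass at most $b_v+q^{-1/3}$ into each slot $v$, and*

*(b) $e_{G'}(S)\ge e_G(S)-q^{-1/3}|S|$ for all $S\subseteq V$.*

**Proof:** There are at most $2qN$ items. We guess the string of Lemma 2.2. For the right string we obtain a subgraph with at most $3q^3N$ edges that contains an assignment $\sigma$ with slot masses $b$.

We next bound the maximum degree by $\Delta=q^5$. On each side, at most $3N/q^2$ vertices have degree above $\Delta$. Since $\sigma$ has at most $2q$ edges at a slot, these vertices meet at most $(2q+1)3N/q^2\le9N/q$ edges of $\sigma$. We guess this set of edges, using $O((N/q)\log q)$ bits by (C), and delete all other edges at these vertices. If the guesses are right, the resulting graph $H$ contains $\sigma$, has maximum degree at most $\Delta$, and satisfies $e_H\ge e_G$.

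We obtain $G'$ by keeping each item of $H$ independently with probability $1/2$ and doubling its mass.

Call two slots adjacent if they have a common neighbor in $H$. The neighborhood of an item is then a nonempty clique. So $e_H(S)$ and $e_{G'}(S)$ are additive over the connected components of $S$, and it suffices to consider connected sets.

For a nonempty connected set $S$, let $A_S$ be the event
$$e_{G'}(S)<e_H(S)-q^{-1/3}|S|.$$
For $S=\{v\}$, we also include in $A_S$ the event that the kept items of $\sigma^{-1}(v)$ have mass above $b_v+q^{-1/3}$ in $G'$. If no event $A_S$ occurs, then (a) and (b) hold.

All items counted by $e_H(S)$ are assigned into $S$ by $\sigma$, so there are at most $2q|S|$ of them. For large $q$, Hoeffding's inequality gives
$$\Pr[A_S]\le2\exp(-q^{1/3}|S|/4)\le(2\Delta^5)^{-|S|}.$$

We use the general Lovász Local Lemma [1]. It states that if numbers $x_S\in[0,1)$ satisfy $\Pr[A_S]\le x_S\prod_{S'\sim S}(1-x_{S'})$ in a dependency graph $\sim$, then no event occurs with probability at least $\prod_S(1-x_S)$.

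Take $x_S=\Delta^{-5|S|}$. The closed neighborhood of a slot has at most $\Delta^2$ slots. By the standard bound, a slot lies in at most $(e\Delta^2)^k$ connected sets of size $k$. Hence
$$\sum_{S\ni v}x_S\le\sum_{k\ge1}(e\Delta^{-3})^k\le3\Delta^{-3}.$$
The event $A_S$ depends only on the items that have a neighbor in $S$. It is therefore mutually independent of all $A_{S'}$ for which $S'$ avoids the closed neighborhood of $S$. That neighborhood has at most $\Delta^2|S|$ slots. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, we get
$$\prod_{S'\sim S}(1-x_{S'})\ge\exp(-6|S|/\Delta)\ge2^{-|S|}.$$
So the Local Lemma applies, and no event occurs with probability at least $\exp(-6N/\Delta^3)$. Multiplying by the probability that both guesses are right proves the lemma. □

Each application of Lemma 2.3 first lowers the degrees to a polynomial in the current value of $q$. This allows us to keep halving until $q$ is independent of $N$.

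**Lemma 2.4** *Let $0<\theta\le1/2$. Suppose that $G$ has $n$ items of arbitrary masses and a fractional assignment that puts mass $b_v\le1$ into each slot $v$. In randomized time polynomial in the input length and $1/\theta$, we can compute a graph $G'$ with at most $N\theta^{-O(1)}$ edges and items of equal mass such that, with probability at least $2^{-O(\theta N)}$,*

*(a) some assignment in $G'$ puts mass at most $b_v+\theta$ into each slot $v$, and*

*(b) $e_{G'}(S)\ge e_G(S)-\theta|S|$ for all $S\subseteq V$.*

**Proof:** We may assume $n\ge1$. Let $q_0$ be the least power of two that exceeds both $(5/\theta)^3$ and the constant of Lemma 2.3. Let $q_1$ be the least power of two with $q_1\ge nq_0$.

Replace each item of mass $\mu$ by $\lfloor\mu q_1\rfloor$ copies of mass $1/q_1$. This gives at most $q_1N$ items and loses total mass at most $n/q_1\le1/q_0$. By flow integrality, some assignment puts at most $\lceil q_1b_v\rceil$ copies into each slot $v$. Thus (a) and (b) hold at this point with $1/q_0$ in place of $\theta$.

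Apply Lemma 2.3 for $q=q_1,q_1/2,\ldots,2q_0$. As long as all rounds succeed, the accumulated error in (a) and in (b) is at most
$$\frac1{q_0}+\sum_{k\ge1}(2^kq_0)^{-1/3}\le5q_0^{-1/3}\le\theta.$$
In particular, the slot masses stay below 2, so the next round is applicable.

Finally apply Lemma 2.2 with $q=q_0$ and a guessed string. For the right string this preserves (a) and (b), and it leaves at most $3q_0^3N$ edges.

The conditional success probabilities of all rounds multiply to at least $2^{-O(B)}$, where
$$B=N\sum_{k\ge0}\frac{\log(2^kq_0)}{2^kq_0}=O\Big(\frac{N\log q_0}{q_0}\Big)=O(\theta N).\qquad\square$$

### 2.4 Constructing the sparse instance

Suppose that the weights of Lemma 2.1 have been guessed correctly, and let $x$ be the fractional schedule of that lemma. Let $L_i$ and $L'_i$ be the loads that the large and the small jobs put on machine $i$ in $x$. Then $L_i+L'_i\le1+\epsilon$.

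We build one graph for the large jobs and one for the small jobs. Both are padded with isolated slots to have exactly $N$ slots. To count slots we use $\log_{1+\epsilon}z\le2(z-1)/\epsilon$ for $z\ge1$.

*Large jobs.* A finite processing time of a large job on machine $i$ lies in $(\delta/w_i,1]$. Create a slot $(i,h)$ for each integer $h$ with $0\le h\le\log_{1+\epsilon}(w_i/\delta)$. For each finite $p_{ij}$, join job $j$ to the slot $(i,\lfloor\log_{1+\epsilon}(1/p_{ij})\rfloor)$. There are at most $\sum_i2w_i/(\epsilon\delta)\le N$ slots and at most $2m/\delta\le N$ items.

Apply Lemma 2.2 with a guessed string and with the value $q=q_0$ from the proof of Lemma 2.4. Call the resulting subgraph $G_L$. It has at most $N\theta^{-O(1)}$ edges. With probability at least $2^{-O(\theta N)}$, it contains an assignment with the same profile as the large jobs have in $x$. Processing times within one slot differ by a factor of at most $1+\epsilon$. This assignment therefore puts load at most $(1+\epsilon)L_i$ on machine $i$.

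*Small jobs.* Let $h_{\max}=\lceil\log_{1+\epsilon}K\rceil$, so that $h_{\max}+1\le2K/\epsilon$. Create a slot $v=(i,h,k)$ for each machine $i$, each $0\le h\le h_{\max}$ and each $1\le k\le2w_i$. Give it the *rate* $\rho_v=(1+\epsilon)^h/w_i$. There are at most $8mK/\epsilon\le N$ slots.

A small job $j$ becomes an item of mass $d_j$. For each machine $i$ that is fast for $j$, the item is joined to all slots $(i,h,k)$ with $h=\lceil\log_{1+\epsilon}(w_ip_{ij}/d_j)\rceil$. Call this graph $G$, and let $V_i$ be the set of its slots on machine $i$. Every edge $(j,v)$ with $v\in V_i$ satisfies
$$p_{ij}\le\rho_vd_j\le(1+\epsilon)p_{ij}.\tag{2}$$
Since $\rho_v\le2K/w_i$, we also have
$$\theta\sum_{v\in V_i}\rho_v\le\theta\cdot2w_i\cdot\frac{2K}\epsilon\cdot\frac{2K}{w_i}=\epsilon.\tag{3}$$

The small jobs that $x$ assigns to machine $i$ have total mass at most $w_iL'_i\le2w_i$. Spread this mass evenly over the index $k$. This gives a fractional assignment in $G$ with slot masses $b_v\le1$. By (2), it satisfies $\sum_{v\in V_i}\rho_vb_v\le(1+\epsilon)L'_i$. Apply Lemma 2.4 to $G$. Call the result $G_S$, and let $\mu$ be the mass of its items.

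*The instance $I'$.* It has the same $m$ machines and two kinds of jobs.

- Each large job $j$ keeps the entry $p_{ij}$ if $G_L$ joins it to a slot of machine $i$.
- Each item of $G_S$ becomes a job. It takes time $\rho_v\mu$ on machine $i$ if it has a neighbor $v\in V_i$. This is well defined, because all its neighbors in $V_i$ have the same rate.

All other entries are infinite. The size of $I'$ is at most $N\theta^{-O(1)}=m(\epsilon\gamma)^{-O(1)}$.

**Lemma 2.5** *Suppose that the weights are right and that the constructions of $G_L$ and $G_S$ succeed. Then $OPT(I')\le1+4\epsilon$. Moreover, every schedule of $I'$ with makespan $C$ can be converted in polynomial time into a schedule of $I$ with makespan at most $C+2\epsilon$.*

**Proof:** Combine the assignment in $G_L$ with the assignment of Lemma 2.4(a). By (3), the load of machine $i$ is at most
$$(1+\epsilon)L_i+\sum_{v\in V_i}\rho_v(b_v+\theta)\le(1+\epsilon)^2+\epsilon\le1+4\epsilon.$$

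Now take any schedule of $I'$ with finite makespan $C$. The large jobs stay where they are. Put each item of $G_S$ into a neighboring slot on its machine, and let $b'$ be the resulting slot masses. These items contribute $\sum_{v\in V_i}\rho_vb'_v$ to the load of machine $i$. By Lemma 2.4(b),
$$e_G(S)\le e_{G_S}(S)+\theta|S|\le\sum_{v\in S}(b'_v+\theta)\qquad\text{for all }S.$$
By (1), the original small jobs fit fractionally into the capacities $b'_v+\theta$, and a maximum flow finds such an assignment. By (2) and (3), it puts load at most $\sum_{v\in V_i}\rho_vb'_v+\epsilon$ on machine $i$. It uses only fast machines, hence only processing times of at most $\epsilon$.

The rounding theorem of [17] turns a fractional schedule that uses only processing times of at most $\epsilon$ into an integral one. It runs in polynomial time and increases each load by at most $\epsilon$. The final makespan is thus at most $C+2\epsilon$. □

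We have $\theta N=m/(2K)\le\gamma m$. So the hypotheses of Lemma 2.5 hold with probability at least $2^{-O(\gamma\log(1/\gamma))m}$. Given $\eta$, choose $\gamma=\Theta(\eta^2)$ with a sufficiently small constant, and decrease $\epsilon$ by a constant factor. Undoing the scaling gives the sparsification theorem.

**Theorem 2.1** *There is a randomized algorithm that takes an instance $I$ with $m$ machines, a target $T>0$ and $\epsilon,\eta\in(0,1/2]$, and runs in time $poly(|I|,1/\epsilon,1/\eta)$. It either abandons the run or outputs an instance $I'$ with $m$ machines and size at most $m(\epsilon\eta)^{-O(1)}$. If $OPT(I)\le T$, then with probability at least $2^{-\eta m}$ it outputs an instance $I'$ such that*

*(a) $OPT(I')\le(1+\epsilon)T$, and*

*(b) every schedule of $I'$ with makespan $C$ can be converted, within the same time bound, into a schedule of $I$ with makespan at most $C+\epsilon T$.*

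### 2.5 Solving the sparse instance

It remains to express the sparse instance as a formula of linear size. A single machine may still have many finite entries, so we must avoid a logarithmic factor when adding up its load.

**Lemma 2.6** *Given an instance $I'$ of size $s$ and a bound $C>0$, we can construct a 3-CNF formula with $O(s/\epsilon^2)$ clauses in time polynomial in the input length and $1/\epsilon$. The formula is satisfiable if $OPT(I')\le C$. Every satisfying assignment yields a schedule of makespan at most $(1+\epsilon)^2C$.*

**Proof:** Introduce a Boolean variable for each entry $p_{ij}\le C$, and require every job to have a true variable.

Consider a machine with $k\ge1$ variables, and scale its times so that $C=k/\epsilon$. Replace a time $p<1$ by $p'=0$. Replace a time $p\ge1$ by $p'=\lfloor(1+\epsilon)^h\rfloor$, where $h=\lfloor\log_{1+\epsilon}p\rfloor$. In both cases $p'\le p\le(1+\epsilon)(p'+1)$.

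Require that the rounded times of the true variables sum to at most $k/\epsilon$. A schedule of makespan at most $C$ meets this requirement. Conversely, the requirement bounds the true load by $(1+\epsilon)(k/\epsilon+k)=(1+\epsilon)^2C$.

The rounded times on this machine take $O(\epsilon^{-1}\log(k/\epsilon))$ distinct values. For each value, count its true variables with a binary tree of adders. These counters have $O(k)$ gates in total. Multiplying the counts by their values, adding the products and comparing with $k/\epsilon$ takes another $O(\epsilon^{-1}\log^3(k/\epsilon))=O(k/\epsilon^2)$ gates.

The whole circuit has $O(s/\epsilon^2)$ gates of fan-in two. Introducing one variable per gate turns it into the required formula. □

**Theorem 2.2** *There is an absolute constant $c_0\ge1$ with the following property. Suppose that a randomized algorithm finds a satisfying assignment of any satisfiable 3-CNF formula with at most $s$ clauses in time $\tau(s)$, with probability at least $1/2$. Then, for all $\epsilon,\eta\in(0,1/2]$, a schedule of makespan at most $(1+\epsilon)OPT(I)$ on $m$ unrelated machines can be found with probability at least $2/3$ in time*
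$$2^{\eta m}\cdot\tau\big(m(\epsilon\eta)^{-c_0}\big)\cdot poly(|I|,1/\epsilon,1/\eta).$$

**Proof:** The cases $OPT(I)=0$ and $OPT(I)=\infty$ are immediate. Otherwise, a *trial* for an integer target $T\ge1$ applies Theorem 2.1 and then Lemma 2.6 with $C=(1+\epsilon)T$. It runs the satisfiability algorithm for its allotted time and attempts the conversion of Theorem 2.1(b).

If $T\ge OPT(I)$, then with probability at least $2^{-\eta m-1}$ the trial produces a schedule of $I$ with makespan at most
$$(1+\epsilon)^3T+\epsilon T\le(1+8\epsilon)T.$$
We run $2^{\eta m}poly(|I|)$ independent trials and accept $T$ if one of them produces such a schedule. This is checked directly, so unsuccessful trials do no harm.

Binary search ends with an accepted value $T$ such that $T-1$ is zero or was rejected. With probability at least $2/3$, no tested value of at least $OPT(I)$ is rejected. In that case $T\le OPT(I)$. Decreasing $\epsilon$ by a constant factor completes the proof. □

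The randomized ETH asserts that, for some $\alpha>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\alpha\nu})$. A deterministic refutation of ETH also refutes this version. We can now state the main consequence.

**Theorem 2.3** *For makespan minimization on $m$ unrelated machines, the following statements are equivalent.*

*(i) The randomized ETH is false.*

*(ii) For all $\epsilon,\alpha>0$, there is a randomized $(1+\epsilon)$-approximation algorithm with running time $2^{\alpha m}poly(|I|)$.*

*(iii) For some ratio below $3/2$ and all $\alpha>0$, there is a randomized algorithm with that ratio and running time $2^{\alpha m}poly(|I|)$.*

**Proof:** Assume (i). A formula with $s$ clauses has at most $3s$ variables. By error reduction and self-reduction, we can take $\tau(s)=O(2^{\beta s})$ for any $\beta>0$. We may assume $\epsilon,\alpha\le1/2$. Theorem 2.2 with $\eta=\alpha/2$ and $\beta=\eta(\epsilon\eta)^{c_0}$ then gives (ii). Clearly (ii) implies (iii).

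The implication from (iii) to (i) follows from known reductions, which we recall. For every $\beta>0$, the sparsification lemma [13] reduces 3-SAT on $\nu$ variables to $2^{\beta\nu}$ formulas with $O_\beta(\nu)$ clauses each, in time $2^{\beta\nu}poly(\nu)$. Give each occurrence of a variable its own copy and link the copies by a cycle of implications. Every literal now occurs at most twice.

Following [9], create a machine for each literal and for each clause, and the following jobs.

- Each variable has a job of length 2 that can run on either of its two literals.
- Each occurrence of a literal in a clause has a job of length 1 that can run on the literal or on the clause.
- Each clause with $k$ literals has a job of length $3-k$ that can run only on that clause.

Read the literal that receives the variable job as false. In a schedule of makespan at most 2, the occurrence jobs of false literals go to their clauses, and a clause can take at most $k-1$ of them. So the formula is satisfied. Conversely, a satisfying assignment gives makespan 2 when each true literal takes its own occurrence jobs. An algorithm with ratio below $3/2$ therefore decides the formula. There are $O_\beta(\nu)$ machines. Choosing first $\beta$ and then $\alpha$ small, and reducing the error by repetition, gives (i). □

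The dependence on $1/\epsilon$ and $1/\eta$ in Theorem 2.1 is polynomial, so quantitative savings transfer as well. Suppose that $\tau(s)=2^{O(s/g(s))}poly(s)$, where $1\le g(s)\le s$ and $g$ is nondecreasing, unbounded and computable in polynomial time. Put $\kappa=1/(4c_0)$. For large $m$, apply Theorem 2.2 with $\epsilon=\eta=g(m)^{-\kappa}$. The formulas then have at most $m\sqrt{g(m)}$ clauses, and we obtain the ratio $1+g(m)^{-\kappa}$ in time
$$2^{O(m/g(m)^\kappa)}\,poly(|I|).$$
Under this assumption, a single algorithm achieves the ratio $1+o(1)$ in time $2^{o(m)}poly(|I|)$.

## 3 Conclusion

For fixed accuracy, scheduling on $m$ unrelated machines reduces to instances of size $O(m)$, at the cost of randomization and an arbitrarily small exponential factor. A randomized approximation scheme that is subexponential in $m$ therefore exists exactly when the randomized ETH fails. In particular, subexponential time for one ratio below $3/2$ implies subexponential time for every ratio $1+\epsilon$.

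Several questions remain open. All our guesses can be enumerated, so a deterministic reduction needs only a replacement for the sampling in Lemma 2.3. We have not optimized the exponent $c_0$, and our dependence on $n$ is polynomial, whereas it is linear in [14]. We have also not treated assignment costs or the max-min objective. Finally, Lemma 2.2 is exact and does not refer to scheduling, so it may be useful for other problems that combine local choices with a dense matching constraint.
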